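# Distributed Bandits with Corrupted Commands and a Shared Reward Realization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In each of $n$ rounds an agent selects $h$ out of $N$ identical bandit machines. Exactly $h$ machines are honest, and an adversary alters the commands of the other $m=N-h$. When the machines draw independent rewards, the regret is known to obey a square-root law. We ask what happens when they observe the same realization. For every $h\ge2$ the law fails, even without an honest majority: regret $O(\log n)$ is achievable with unknown means. With known means and $2\le h\le m$, the minimax regret lies asymptotically between $\lfloor m/h\rfloor$ and $m/h$ times $(\log n)/(2\lambda)$, where $\lambda$ is the log odds ratio of the two best arms. This determines the constant whenever $h$ divides $N$. The square-root law returns in two ways. If a fraction $\gamma$ of the rewards is drawn privately, the regret is $\sqrt{\gamma n}$ up to logarithmic terms. If the adversary sees the current selection, the regret is of order $\sqrt n$ exactly when $h\le m$, and we find its dependence on $N$ and $h$ up to constant factors.**

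## I. Introduction

A bandit player who acts through remote machines cannot be sure that the arm requested is the arm pulled. Chang and Bloch [1] model this with identical machines, some of which suffer adversarial corruption of their commands. They obtain regret $O(\sqrt n\log^2 n)$ and a lower bound with the same exponent. As in covert communication, about $\sqrt n$ corruptions can hide in the fluctuations of the rewards.

The motivation in [1] is a network of sensors pointed at a single phenomenon, yet each machine in the model draws its own independent reward. Two sensors that take the same measurement at the same time could instead be expected to agree. Does the square-root law survive if they do?

Cross-checking does not settle the matter by itself. The corrupted machines may form a majority and deviate in unison. When two machines disagree, either could be the honest one. Moreover, the agent pays for every machine it observes.

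The answer depends on whether the adversary is *blind* to the current selection, as in [1], or *sighted*. Let $\mu_0>\mu_1$ be the two largest means, and put
$$\lambda\triangleq\log\frac{\mu_0(1-\mu_1)}{\mu_1(1-\mu_0)},\qquad p\triangleq\binom mh\Big/\binom Nh .$$
Thus $p$ is the probability that a random selection contains no honest machine. With a shared realization and known means, the minimax regret is as follows.

| | blind adversary | sighted adversary |
|---|---|---|
| $h=1$ | $\Theta(\sqrt{Nn})$ | $\Theta(\sqrt{Nn})$ |
| $2\le h\le m$ | between $\lfloor\frac mh\rfloor\frac{\log n}{2\lambda}$ and $\frac mh\frac{\log n}{2\lambda}$, to first order | $\Theta\big(hp\sqrt{n/(1-p)}\big)$ |
| $h>m$ | at most $\frac{mh}{h-m}$ | at most $\frac{mh}{h-m}$ |

The $\Theta$ estimates hold for large $n$, with constants that depend only on the means. For a blind adversary and $h\ge2$, the regret remains $O(\log n)$ when the means are unknown. We also interpolate between shared rewards and the independent rewards of [1].

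**Literature Review.** Bounds for corrupted rewards [2] and manipulated actions [3] grow with a corruption budget, which is unlimited here. Best-of-both-worlds semi-bandit bounds [4] are of order $\sqrt n$ in general, and they become logarithmic only under a gap condition. In our problem the adversary chooses the gap between machines and can make it $n^{-1/2}$.

The closest results concern simultaneous observations. Thune and Seldin [5] use a second observation to adapt to the range of the losses, still at rate $\sqrt n$. Saad and Blanchard [6] obtain constant regret from two experts per round, but they need an exp-concave loss and may observe an expert without playing it. Our loss is linear and all observations are paid for, and constant regret is impossible when $h\le m$. Saad, Blanchard and Verzelen [7] identify the best of several correlated arms, i.i.d. over time, by testing paired differences. Algorithm 1 carries that idea over to adaptive opponents. Comparing two rivals only where they disagree is also central to refereed learning [8].

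Several other ingredients have precedents. Colluders who cheat only when they hold every copy of a task appear in volunteer computing [9]. Theorem 8 counts conflicts as in dispute control [10]. Algorithm 3 draws a fresh option whenever the current one underperforms, as is done with infinitely many arms [11]. The factor $p/\sqrt{1-p}$ parallels the rates for stationary bandits with many optimal arms [12]. Our lower bounds use changes of measure in the tradition of [13]. To our knowledge, command corruption with a shared realization has not been studied before.

## II. Problem Formulation

**Shared-realization model.** The machines are indexed by $\mathcal I=\{0,\dots,N-1\}$. An unknown set $H\subset\mathcal I$ of known size $h\ge1$ is honest, and $m=N-h\ge1$. The arms $\mathcal K=\{0,\dots,K-1\}$, with $K\ge2$, have means $1>\mu_0>\mu_1\ge\dots\ge\mu_{K-1}>0$ and gaps $\Delta_k=\mu_0-\mu_k$.

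In round $t$ the agent selects a set $\mathcal S_t$ of $h$ machines, possibly at random. Each selected machine $i$ issues a command $A_t^{(i)}$, computed from its own history, and pulls arm $\phi_t^{(i)}(A_t^{(i)})$. The map $\phi_t^{(i)}:\mathcal K\to\mathcal K$ is the identity for $i\in H$ and is chosen by the adversary otherwise.

Nature then draws independent variables $Y_t(k)\sim\mathrm{Bernoulli}(\mu_k)$, $k\in\mathcal K$. A machine that pulls arm $k$ returns $X_t^{(i)}=Y_t(k)$ with probability $1-\gamma$, and a private $\mathrm{Bernoulli}(\mu_k)$ sample otherwise. These choices and samples are independent across machines. The agent sees the commands and rewards of the selected machines. The case $\gamma=1$ is the reward model of [1], and $\gamma=0$ is the shared realization.

**Definition 1** (Attacks)**.** *The adversary may randomize, may coordinate the corrupted machines, and knows everything that happened before round $t$. An attack is* blind *if the maps $\phi_t^{(i)}$ are chosen before $\mathcal S_t$ is drawn. It is* sighted *if they may also depend on $\mathcal S_t$.*

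**Regret.** As in [1], the regret is
$$nh\mu_0-\mathbb E\sum_{t=1}^n\sum_{i\in\mathcal S_t}X_t^{(i)},\tag{1}$$
and a policy is judged by its worst case over $H$ and the attack. We write $R_{\rm blind}(n)\le R_{\rm sighted}(n)$ for the minimax values when the means are known. These values measure the cost of corruption alone, since they would be zero without it.

**Notation.** Let $\delta_t^{(i)}$ be the gap of the arm that machine $i$ would pull in round $t$ if selected. Then (1) equals $\mathbb E\sum_t\sum_{i\in\mathcal S_t}\delta_t^{(i)}$. In all our algorithms the commands are determined by the past. Under a blind attack, the $\delta_t^{(i)}$ are therefore fixed before $\mathcal S_t$ is drawn.

Logarithms are natural. From here on, Landau symbols refer to $n\to\infty$ with $N$, $h$, $K$ and the means fixed, uniformly over $H$ and the attack. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

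**Remark 1** (Relation to the attacks of [1])**.** *In [1] a machine is corrupted on the basis of the time, its own history and its current command. Such attacks are blind. Conversely, our lower bounds for blind attacks use only mixtures of schedules $(\phi_t^{(i)})$ fixed in advance, and each such schedule is allowed in [1]. All our results for blind attacks thus hold for that class as well.*

**Remark 2** (One honest machine)**.** *If $h=1$, a blind adversary can give each machine the map it should use when it is the one selected. Blind and sighted attacks then coincide, and the first row of the table follows from Theorems 9 and 11.*

## III. Regret Upper Bounds

### A. Blind Attacks and Unknown Means

A machine that pulls the best arm adds no noise to a comparison with an honest machine, apart from private noise. A machine that pulls any other arm loses the comparison by a fixed margin on average. The next lemma quantifies both facts.

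**Lemma 2.** *Let two machines pull arms $k$ and $k'$ in the same round and return $X$ and $X'$.*

*(a) If $\gamma=0$, then $|\Delta_k-\Delta_{k'}|\le\mathbb P(X\ne X')\le(\Delta_k+\Delta_{k'})/\Delta_1$.*

*(b) If $\gamma=0$ and $k=0$, then $\mathbb E e^{\lambda(X'-X)}\le1$.*

*(c) If $k=0$ and $0<\beta\le\Delta_1$, then $\mathbb E e^{\beta(X'-X)}\le e^{\beta^2\gamma}$.*

*Proof.* In (a), the lower bound is $|\mathbb E(X-X')|\le\mathbb E|X-X'|$. For the upper bound, the probability is zero if $k=k'=0$, and otherwise the right side is at least $1$.

In (b), the case $k'=0$ is trivial. Otherwise let $a=\mu_0(1-\mu_{k'})$ and $b=\mu_{k'}(1-\mu_0)$. The expectation is $1+(e^\lambda-1)(b-ae^{-\lambda})$, and $a/b\ge e^\lambda$.

In (c), use $e^x\le1+x+x^2$ for $|x|\le1$. If $k'\ne0$, the expectation is at most $1-\beta\Delta_1+\beta^2\le1$. If $k'=0$, then $X'-X$ has mean zero. It can be nonzero only if a private sample is used, so $\mathbb E(X'-X)^2\le2\gamma\cdot2\mu_0(1-\mu_0)\le\gamma$. □

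---
**Algorithm 1: Paired Elimination**

**Input:** a threshold $\theta>0$. **Initialization:** active set $\mathcal A=\mathcal I$ and tallies $D_{ij}=0$.

In each round:

1. Select $\mathcal S_t$ uniformly among the $h$-subsets of $\mathcal A$ (arbitrarily if $|\mathcal A|<h$).
2. For all distinct $i,j\in\mathcal S_t$, add $X_t^{(j)}-X_t^{(i)}$ to $D_{ij}$.
3. Remove from $\mathcal A$ every $i$ with $\max_jD_{ij}\ge\theta$.
---

**Lemma 3.** *Suppose that the honest machines command arm $0$, and replace Step 1 by any rule that selects within $\mathcal A$ when $|\mathcal A|\ge h$. Let $\tau$ be the first round in which an honest machine is removed, or $n$ if there is none. The following hold under any sighted attack.*

*(a) For $0<\beta\le\Delta_1$, an honest machine is removed with probability at most $N^2e^{\beta^2\gamma n-\beta\theta}$. If $\gamma=0$, this probability is also at most $N^2e^{-\lambda\theta}$.*

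*(b) For $i\notin H$ and $j\in H$,*
$$\mathbb E\sum_{t\le\tau}\delta_t^{(i)}1(i,j\in\mathcal S_t)\le\theta+1 .$$

*Proof.* For honest $i$ and any $j\ne i$, the process $\exp(\beta D_{ij}-\beta^2\gamma t)$ is a supermartingale by Lemma 2(c). If $\gamma=0$, so is $\exp(\lambda D_{ij})$ by Lemma 2(b). Ville's inequality and a union bound give (a).

The left side of (b) is the expectation of $D_{ij}$ after round $\tau$. Until then this tally changes only while $i$ is active, so it never exceeds $\theta+1$. □

To handle unknown means, suppose that $\gamma$ and a positive lower bound $\Delta\le\Delta_1$ are known. Put
$$L=\log(KN^3n),\qquad M=\lceil L/\Delta^2\rceil,\qquad\theta=L/\Delta+2\sqrt{\gamma nL}.$$
In its first $KM$ selections, each machine commands every arm $M$ times. Afterwards it always issues the command that had the best average. The agent first covers $\mathcal I$ by $\lceil N/h\rceil$ sets of size $h$ and selects each for $KM$ rounds. It then runs Algorithm 1.

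**Theorem 4.** *Let $h\ge2$. Under every blind attack, this policy has regret at most*
$$2NKM+\frac{m(N-1)}{h-1}(\theta+1)+1=O\big(\sqrt{\gamma n\log n}+\log n\big).$$

*Proof.* The initial phase costs at most $h\lceil N/h\rceil KM\le2NKM$. By Hoeffding's inequality, some honest machine commits to a wrong arm with probability at most $hKe^{-M\Delta^2}\le hKe^{-L}$.

Suppose that none does. The choice $\beta=\min\{\Delta,\sqrt{L/(\gamma n)}\}$ gives $\beta\theta-\beta^2\gamma n\ge L$. By Lemma 3(a), an honest machine is then removed with probability at most $N^2e^{-L}$. The two failure events together cost at most $hn(hK+N^2)e^{-L}\le1$.

Fix $j\in H$. Up to round $\tau$ this machine is active. Given the past, the maps of round $t$, and that a corrupted machine $i$ is selected, $j$ is also selected with probability at least $(h-1)/(N-1)$. By Lemma 3(b), machine $i$ costs at most $(\theta+1)(N-1)/(h-1)$ up to round $\tau$. Sum over the $m$ corrupted machines. □

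If no lower bound on $\Delta_1$ is available, one may let $\Delta$ tend to zero arbitrarily slowly with $n$. If the means are known, the initial phase is unnecessary.

### B. Blind Attacks and Known Means

For the rest of Section III, $\gamma=0$, the means are known, and all commands are $0$. In this subsection $2\le h\le m$ and $n$ is large. Put
$$\eta=\frac1{\sqrt{\log n}},\qquad B=\sqrt n\log n,\qquad\theta_1=\frac{\log\log n}\lambda,\qquad\theta_2=\frac{\log B}\lambda .$$

---
**Algorithm 2: Probe and Audit**

**Initialization:** every $h$-subset of $\mathcal I$ is a *candidate*. The active set $\mathcal A$ and the trusted set $\mathcal T$ equal $\mathcal I$. The tallies $D_{ij}$, the scores $Z_i$ and the shortfall $U$ are zero.

In each round:

1. With probability $\eta$, *audit*. Select a uniform $h$-subset of $\mathcal A$, and add $X_t^{(j)}-X_t^{(i)}$ to $D_{ij}$ for all distinct selected $i,j$.
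2. Otherwise, *probe*. Draw $I$ uniformly from $\mathcal I$.
   - If $I\in\mathcal A$, select $I$ and the first $h-1$ machines of $\mathcal T\setminus\{I\}$. Call the first of those $J(I)$, and add $X_t^{(J(I))}-X_t^{(I)}$ to $Z_I$.
   - If $I\notin\mathcal A$, select any $h$ trusted machines.
3. Delete every candidate $C$ such that two members of $C$ returned different rewards in this round, or such that $Z_C\triangleq\sum_{i\in C}Z_i\ge\theta_2$.
4. Let $\mathcal A$ be the union of the remaining candidates. Remove from $\mathcal T$ every $i$ with $i\notin\mathcal A$ or $\max_jD_{ij}\ge\theta_1$.
5. Add $h\mu_0-\sum_{i\in\mathcal S_t}X_t^{(i)}$ to $U$. If $|\mathcal T|<h$ or $|U|\ge B$, leave the loop and run Algorithm 1 afresh, with the threshold of Theorem 4, for the remaining rounds.
---

**Outline of Algorithm 2:** Three features produce the constant.

- Selecting two deviating machines together can double the loss without adding evidence. A probe therefore tests one machine and fills the other slots with trusted ones. Trust is withdrawn so quickly that those slots cost $o(\log n)$.
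- Evidence is pooled over candidates. Audits force the members of a surviving candidate to behave almost identically, so each member can consume only about $\theta_2/h$.
- Deleting $H$ by mistake costs only $O(B)$, because a larger loss shows up in $U$. An error probability of about $n^{-1/2}$ is thus enough. This is where the factor $1/2$ comes from.

Let $\sigma\le n$ be the last round of the loop. Let $\tau$ be the round in which $H$ is deleted, or $\sigma$ if it never is. For an $h$-set $C$, let $\tau_C$ be the minimum of $\tau$ and the round in which $C$ is deleted. These are stopping times. Write $\mathcal A_t$ and $\mathcal T_t$ for the sets at the start of round $t$, and define
$$T=\sum_{t\le\tau}\sum_{i\in\mathcal T_t}\delta_t^{(i)},\qquad V_C=\sum_{t\le\tau_C}\sum_{i,j\in C}\big|\delta_t^{(i)}-\delta_t^{(j)}\big| .$$
In the next two proofs, conditional expectations are taken given the past and the adversary's maps for the current round.

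**Lemma 5.** *$\mathbb ET=O(\theta_1/\eta)$, and $\mathbb EV_C=O(1/\eta)$ for every $C$.*

*Proof.* In each round, any two active machines are audited together with conditional probability at least $\eta/N^2$.

Fix $i\notin H$ and $j\in H$. As long as $t\le\tau$ and $i\in\mathcal T_t$, both machines are active. The increment of $D_{ij}$ then has conditional mean at least $\eta\delta_t^{(i)}/N^2$. After the last such round, $D_{ij}\le\theta_1+1$. Summing over $i$ gives $\mathbb ET\le mN^2(\theta_1+1)/\eta$.

Now fix distinct $i,j\in C$. They return different rewards in at most one round $t\le\tau_C$. By Lemma 2(a), they do so in round $t\le\tau_C$ with conditional probability at least $\eta|\delta_t^{(i)}-\delta_t^{(j)}|/N^2$. Hence $\mathbb EV_C\le h^2N^2/\eta$. □

A given active machine is probed with probability $\rho=(1-\eta)/N$. Define
$$P_i=\rho\sum_{t\le\tau}\delta_t^{(i)}1(i\in\mathcal A_t).$$

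**Lemma 6.** *For every machine $i$, $\ \mathbb EP_i\le\theta_2/h+O(\sqrt{\log n}\,\log\log n)$.*

*Proof.* Fix an $h$-set $C$ and put $Q_C=\rho\sum_{t\le\tau_C}\sum_{j\in C}\delta_t^{(j)}$. For $t\le\tau_C$ all members of $C$ are active. The increment of $Z_C$ lies in $\{-1,0,1\}$, and its conditional mean is
$$\rho\sum_{j\in C}\big(\delta_t^{(j)}-\delta_t^{(J(j))}\big)\ge\rho\sum_{j\in C}\delta_t^{(j)}-\sum_{j\in\mathcal T_t}\delta_t^{(j)},$$
because $\rho h\le1$. Let $M_C$ be the sum of the centered increments up to $\tau_C$. Since $Z_C\le\theta_2+1$ after round $\tau_C$,
$$Q_C\le\theta_2+1+T-M_C.\tag{2}$$
Taking expectations and using Lemma 5 gives $\mathbb EQ_C=O(\log n)$.

By Lemma 2(a), the conditional second moment of the increment is at most $\rho\sum_{j\in C}(\delta_t^{(j)}+\delta_t^{(J(j))})/\Delta_1$. Therefore
$$\mathbb EM_C^2\le(\mathbb EQ_C+\mathbb ET)/\Delta_1=O(\log n).\tag{3}$$

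On each sample path, choose $C^*\ni i$ with the largest $\tau_{C^*}$. The rounds $t\le\tau$ in which $i$ is active are exactly $1,\dots,\tau_{C^*}$. In each of them,
$$h\delta_t^{(i)}\le\sum_{j\in C^*}\delta_t^{(j)}+\sum_{j\in C^*}\big|\delta_t^{(i)}-\delta_t^{(j)}\big|.$$
Together with (2), this yields
$$hP_i\le Q_{C^*}+V_{C^*}\le\theta_2+1+T+\sum_C\big(|M_C|+V_C\big),$$
where the last sum runs over all $h$-sets. Take expectations, and apply Lemma 5 and (3). □

**Theorem 7.** *Let $\gamma=0$ and $2\le h\le m$. Algorithm 2 gives*
$$R_{\rm blind}(n)\le\frac mh\cdot\frac{\log n}{2\lambda}+O\big(\sqrt{\log n}\,\log\log n\big).$$

*Proof.* We split the horizon into three parts.

*Rounds $t\le\tau$.* Only active machines are selected, and an untrusted one is selected with probability at most $\rho+\eta$. By Lemmas 5 and 6, these rounds cost at most
$$\mathbb ET+\Big(1+\frac\eta\rho\Big)\sum_{i\notin H}\mathbb EP_i\le\frac mh\theta_2+O\big(\sqrt{\log n}\,\log\log n\big).\tag{4}$$

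*Rounds $\tau<t\le\sigma$.* Such rounds exist only on the event $F$ that $H$ is deleted. Honest machines never disagree. Also, at most one score changes per round, so $e^{\lambda Z_H}$ is a supermartingale by Lemma 2(b). Hence $\mathbb P(F)\le e^{-\lambda\theta_2}=1/B$. Since $|U|\le B+h$ throughout the loop, these rounds cost
$$\mathbb E[U_\sigma-U_\tau]\le2(B+h)\,\mathbb P(F)=O(1).$$

*Rounds $t>\sigma$.* If $F$ does not occur, then $\tau=\sigma$ and all honest machines stay active. In that case the loop can be left early only if $D_{ij}$ reaches $\theta_1$ for some honest $i$, or if $|U_\tau|\ge B$.

The first event has probability at most $N^2e^{-\lambda\theta_1}=N^2/\log n$, by Lemma 2(b) and Ville's inequality. For the second, $U_\tau$ is the sum of $\sum_{t\le\tau}\sum_{i\in\mathcal S_t}\delta_t^{(i)}$ and a stopped martingale with increments bounded by $h$. Thus (4) gives $\mathbb E|U_\tau|\le h\sqrt n+O(\log n)$, and Markov's inequality gives probability $O(1/\log n)$.

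So Algorithm 1 is invoked with probability $O(1/\log n)$. Its conditional regret is $O(\log n)$ by the proof of Theorem 4, and these rounds cost $O(1)$.

Finally, $\theta_2=(\log n)/(2\lambda)+O(\log\log n)$. □

### C. Sighted Attacks

A sighted adversary can behave whenever an honest machine is present. If $h>m$, one is always present.

**Theorem 8.** *If $\gamma=0$ and $h>m$, then $R_{\rm sighted}(n)\le mh/(h-m)$ for all $n$.*

*Proof.* Say that two machines are in conflict once they have returned different rewards in the same round. Always select an $h$-set without conflicts. One exists, because $H$ qualifies.

Every selection contains at least $h-m$ honest machines. A selected machine whose reward differs from $Y_t(0)$ is corrupted, and it acquires at least $h-m$ new conflicts with honest machines. There are only $mh$ such pairs. Hence $\sum_t\sum_{i\in\mathcal S_t}(Y_t(0)-X_t^{(i)})\le mh/(h-m)$ on every sample path. Take expectations. □

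Now let $h\le m$, so that $0<p<1$. Put $g=\sqrt{n(1-p)}$, and let $\bar X_t$ be the average reward in round $t$.

---
**Algorithm 3: Random Committees**

Maintain $\mathcal A$ by Steps 2 and 3 of Algorithm 1, with $\theta=\lambda^{-1}\log(N^3n)$. Divide time into *terms* as follows.

1. At the start of a term, draw $C$ uniformly among all $h$-subsets of $\mathcal I$.
2. In each round of the term, select $h$ active machines that include $C\cap\mathcal A$ (arbitrarily if $|\mathcal A|<h$).
3. End the term after its $\ell$th round if the sum of $\mu_0-\bar X_t$ over the term is at least $g+\ell/g$.
---

**Theorem 9.** *If $\gamma=0$ and $1\le h\le m$, Algorithm 3 gives*
$$R_{\rm sighted}(n)\le5hp\sqrt{\frac n{1-p}}+O(\log n).$$

*Proof.* Let $\tau$ be as in Lemma 3. By part (a) of that lemma, the rounds after $\tau$ cost at most $1$, so we stop the process at $\tau$. Call a term *good* if $C\cap H\ne\emptyset$ and *bad* otherwise. Let $n_{\rm g}$ and $n_{\rm b}$ count the good and bad terms that are started.

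Every round of a good term includes an honest machine. By Lemma 3(b), these rounds cost at most $mh(\theta+1)=O(\log n)$ in total. Call such a round *irregular* if some reward differs from $Y_t(0)$. An irregular round contains a pull with gap at least $\Delta_1$, so the expected number of irregular rounds is also $O(\log n)$.

Suppose that Step 3 ends a good term after $\ell$ rounds. Then either the term has at least $g/2$ irregular rounds, or the sum $W_\ell$ of $\mu_0-Y_t(0)$ over the term is at least $g/2+\ell/g$. By Hoeffding's lemma, $\exp\big((8/g)(W_\ell-\ell/g)\big)$ is a supermartingale. Conditionally on the start of the term, the second event thus has probability at most $e^{-4}$. Every term except the last is ended by Step 3, so
$$\mathbb En_{\rm g}\le1+e^{-4}\,\mathbb En_{\rm g}+O(\log n)/g .$$
It follows that $\mathbb En_{\rm g}\le2$ for large $n$.

Each new term is bad with probability $p$, independently of the past. Hence
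$$\mathbb En_{\rm b}=\frac p{1-p}\,\mathbb En_{\rm g}\le\frac{2p}{1-p},\qquad\mathbb P(n_{\rm b}\ge1)\le\min\Big\{1,\frac{2p}{1-p}\Big\}\le3p .$$
By Step 3, the sum of $h(\mu_0-\bar X_t)$ over a term of length $\ell$ is at most $h(g+1+\ell/g)$. The bad terms therefore cost at most
$$h(g+1)\,\mathbb En_{\rm b}+\frac{hn}g\,\mathbb P(n_{\rm b}\ge1)\le5hp\sqrt{\frac n{1-p}}+O(1).\qquad\square$$

## IV. Regret Lower Bounds

The bounds in this section hold even if the agent knows the means and dictates all commands. Fix a policy, and let $R$ be its worst-case regret over the relevant class of attacks.

Write $\mathrm{KL}$ for relative entropy. Besides the chain rule, data processing and Pinsker's inequality, we use the following standard facts [14]:
$$\mathrm{KL}(P\|Q)\le\sum_y\frac{(P(y)-Q(y))^2}{Q(y)},\qquad P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{5}$$

A machine *swaps* if it exchanges commands $0$ and $1$ and obeys all others. If a selected machine swaps with conditional probability in $[\varepsilon,1/2]$ and is otherwise faithful, it costs at least $\varepsilon\Delta_1$ whatever its command.

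Let $\nu$ be the law of the vector $Y_t$, and let $\nu'$ be its law after coordinates $0$ and $1$ are exchanged. Put $\nu_x=(1-x)\nu+x\nu'$, $\kappa=\mu_1(1-\mu_0)$ and $\chi=2\Delta_1^2/\kappa$. Under $\nu$, the first two coordinates equal $(1,0)$ and $(0,1)$ with probabilities $\kappa+\Delta_1$ and $\kappa$. Under $\nu'$ these two probabilities are exchanged. Hence, for $x\in[0,1]$,
$$\mathrm{KL}(\nu\|\nu')=\lambda\Delta_1,\qquad\max\{\mathrm{KL}(\nu\|\nu_x),\mathrm{KL}(\nu_x\|\nu)\}\le\chi x^2 .\tag{6}$$

The first bound rests on a symmetry: one group deviating produces the same pattern of disagreements as everyone else deviating.

**Theorem 10.** *If $\gamma=0$ and $h\le m$, then*
$$R_{\rm blind}(n)\ge\Big\lfloor\frac mh\Big\rfloor\frac{\log n}{2\lambda}-O(\log\log n).$$
*Together with Theorem 7, this shows that if $h\ge2$ and $h$ divides $N$, then*
$$\lim_{n\to\infty}\frac{R_{\rm blind}(n)}{\log n}=\frac{N/h-1}{2\lambda}.$$

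*Proof.* Let $q=\lfloor m/h\rfloor$ and choose disjoint $h$-sets $G_0,\dots,G_q$. Put $\varepsilon=n^{-1/2}$, with $n$ large enough that $q\varepsilon\le1/2$. Draw i.i.d. labels $\omega_t\in\{0,\dots,q\}$, where each nonzero value has probability $\varepsilon$. Consider the following scenarios.

- *Scenario $0$.* The honest set is $G_0$. When $\omega_t\ne0$, the machines of $G_{\omega_t}$ swap.
- *Scenario $c$, for $1\le c\le q$.* The honest set is $G_c$. When $\omega_t=c$, all machines outside $G_c$ swap. When $\omega_t\notin\{0,c\}$, the machines of $G_{\omega_t}$ swap.

No other corruption occurs. Each scenario is a mixture of fixed schedules, so its regret is at most $R$. Let $\mathbb P_c$ be the law of the agent's transcript in scenario $c$. Let $N_c$ count the rounds with $\mathcal S_t\cap G_c\ne\emptyset$. The cost of swapping gives
$$\varepsilon\Delta_1\sum_{c=1}^q\mathbb E_0N_c\le R,\qquad\varepsilon\Delta_1\,\mathbb E_c[n-N_c]\le R\quad(1\le c\le q).\tag{7}$$

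We compare scenarios $0$ and $c$ in one round, given the transcript so far, the selection and the commands. In scenario $c$ with $\omega_t=c$, let $\tilde Y$ be $Y_t$ with its first two coordinates exchanged. In all other cases let $\tilde Y=Y_t$.

In both scenarios the rewards are the same function of $(\omega_t,\tilde Y)$. If $\omega_t\ne0$, the machines of $G_{\omega_t}$ read $\tilde Y$ with the two coordinates exchanged. All other machines read it as it is. The two laws of $(\omega_t,\tilde Y)$ differ only given $\omega_t=c$, where $\tilde Y$ has law $\nu$ in scenario $0$ and $\nu'$ in scenario $c$. By (6), the round contributes at most $\varepsilon\lambda\Delta_1$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_c)$.

If $\mathcal S_t\cap G_c=\emptyset$, that function does not distinguish the labels $0$ and $c$, so we may merge them. The merged label has probability $w\ge1/2$. Given it, $\tilde Y$ has law $\nu$ in scenario $0$ and $\nu_{\varepsilon/w}$ in scenario $c$. The round then contributes at most $w\chi(\varepsilon/w)^2\le2\chi/n$. By the chain rule,
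$$\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\le\lambda\varepsilon\Delta_1\,\mathbb E_0N_c+2\chi.\tag{8}$$

On the other hand, (7) and Markov's inequality give
$$\mathbb P_0(N_c\ge n/2)+\mathbb P_c(N_c<n/2)\le\frac{4R}{\Delta_1\sqrt n}.$$
By (5), $\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\ge\log(\Delta_1\sqrt n/(8R))$. Summing (8) over $c$ and using (7), we obtain
$$\lambda R+2q\chi\ge q\log\frac{\Delta_1\sqrt n}{8R}.$$
If $R\ge q(\log n)/(2\lambda)$ there is nothing to prove. Otherwise $\log R\le\log\log n+O(1)$, and the last display gives the claim. □

**Theorem 11.** *If $\gamma=0$ and $1\le h\le m$, then for all $n\ge1/(4\chi(1-p))$,*
$$R_{\rm sighted}(n)\ge\frac{\sqrt\kappa}{12}\,hp\sqrt{\frac n{1-p}} .$$

*Proof.* Draw $H$ uniformly, and put $\varepsilon=1/(4\sqrt{\chi n(1-p)})\le1/2$. Whenever $\mathcal S_t\cap H=\emptyset$, the adversary tosses one coin and, with probability $\varepsilon$, makes all selected machines swap. It does nothing else. The selected machines thus read a common vector, whose law is $\nu_\varepsilon$ if $\mathcal S_t\cap H=\emptyset$ and $\nu$ otherwise. Let $\mathbb P$ be the joint law of $H$ and the transcript.

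Define a reference law $\mathbb Q$ in which $H$ is uniform and the common vector has the same law in every round. That law is $\nu$ if $p\le1/2$ and $\nu_\varepsilon$ if $p>1/2$. Under $\mathbb Q$ the transcript is independent of $H$, so $\mathbb Q(\mathcal S_t\cap H=\emptyset)=p$. In each round, the conditional reward laws under $\mathbb Q$ and $\mathbb P$ therefore differ with $\mathbb Q$-probability at most $\min\{p,1-p\}\le2p(1-p)$. By (6),
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le2p(1-p)\,n\chi\varepsilon^2=p/8 .$$

Let $p_t=\mathbb P(\mathcal S_t\cap H=\emptyset)$. If $p_t<p$, data processing gives
$$\frac p8\ge\int_{p_t}^p\frac{p-u}{u(1-u)}\,du\ge\frac{(p-p_t)^2}{2p},$$
since the integral is the relative entropy of $\mathrm{Bernoulli}(p)$ with respect to $\mathrm{Bernoulli}(p_t)$. So $p_t\ge p/2$ for every $t$, and
$$R\ge n\cdot\frac p2\cdot h\varepsilon\Delta_1=\frac{\sqrt\kappa}{8\sqrt2}\,hp\sqrt{\frac n{1-p}} .\qquad\square$$

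**Remark 3** (A birthday threshold)**.** *We have $p=\prod_{j=0}^{h-1}\big(1-\frac h{N-j}\big)\le e^{-h^2/N}$. As $N$ grows with $h=o(\sqrt N)$, the coefficient $hp/\sqrt{1-p}$ of Theorems 9 and 11 is asymptotic to $\sqrt N$, whatever the value of $h$. For $h\ge\sqrt N$ it is at most $2he^{-h^2/N}$. Seeing the selection is therefore worth very little to the adversary long before the honest machines form a majority.*

Finally, the term in $\gamma$ in Theorem 4 is optimal up to the factor $\sqrt{\log n}$.

**Theorem 12.** *For all $\gamma\in(0,1]$ and all $h,m,n\ge1$, $\ R_{\rm blind}(n)\ge\Delta_1\sqrt{\kappa\gamma n}/12$.*

*Proof.* Fix two machines $u$ and $v$. Let $h-1$ of the others be honest, and let the remaining $m-1$ always pull arm $1$. In scenario $u$, machine $v$ is honest and $u$ swaps independently in each round with probability $\varepsilon=\sqrt{\kappa\gamma/(8n)}$. Scenario $v$ is symmetric. Let $\mathbb P_u$ and $\mathbb P_v$ be the laws of the transcript, and let $\mathbb Q$ be its law when neither machine swaps.

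Given $Y_t$, the rewards are independent. Under $\mathbb Q$, the reward of $u$ for a command $k\in\{0,1\}$ has conditional mean $x=(1-\gamma)Y_t(k)+\gamma\mu_k$. By concavity, $x(1-x)\ge\gamma\mu_k(1-\mu_k)\ge\gamma\kappa$. Swapping moves this mean by at most $\varepsilon$ and does not affect other commands. By (5),
$$\mathrm{KL}(\mathbb P_u\|\mathbb Q)\le\frac{n\varepsilon^2}{\gamma\kappa}=\frac18,$$
and the same holds for $v$. By Pinsker's inequality, $\mathbb P_u$ and $\mathbb P_v$ are within total variation distance $1/2$.

In scenario $u$, a round with $u\in\mathcal S_t$ costs at least $\varepsilon\Delta_1$. In scenario $v$, a round with $u\notin\mathcal S_t$ omits an honest machine. It then includes a corrupted one and also costs at least $\varepsilon\Delta_1$. Hence
$$2R\ge\varepsilon\Delta_1\sum_{t=1}^n\big(\mathbb P_u(u\in\mathcal S_t)+\mathbb P_v(u\notin\mathcal S_t)\big)\ge\frac{n\varepsilon\Delta_1}2,$$
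which gives the claim because $4\sqrt8<12$. □

**Remark 4** (Scope)**.** *For $h\ge2$ and $\gamma=n^{-a}$ with $0\le a<1$, Theorems 4 and 12 give regret $n^{(1-a)/2}$ up to a factor $\sqrt{\log n}$, whether or not the means are known. The upper bounds of Theorems 7–9 assume known means. We do not determine the leading constant when the means are unknown. When $2\le h\le m$ and $h$ does not divide $N$, the gap between $\lfloor m/h\rfloor$ and $m/h$ remains open.*
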